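# Multi-round composite quantile regression for distributed data with arbitrary covariates and machine-specific error laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Data stored on different machines rarely share one covariate distribution or one error law. We consider a linear model with $p$ common slopes in which each of $m$ machines has an arbitrary covariate distribution and its own unknown error law. The errors are independent of the covariates and satisfy the Csörgő–Révész condition with a common constant. This allows skewness, infinite means, and jumps or poles at the ends of the support. We construct a polynomial-time multi-round composite quantile regression estimator that needs only polylogarithmically many observations per machine. Its squared Hellinger loss, summed over all $N$ observations, is at most of order $p+m$ in general, $p+\sqrt{pm}$ for log-concave errors, and $p$ for every $m$ under a tail condition met by normal and Student errors. These bounds hold with probability $1-\delta$, up to a factor $\log^6(N\kappa/\delta)$, where $\kappa$ bounds the ratio of the error scales. For Gaussian covariates, we show that the term $p$ is optimal up to logarithms even if all error laws are known, and that $\sqrt{pm}$ is unavoidable for exponential errors with unknown locations.

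**Keywords** Adaptive estimation · Composite quantile regression · Hellinger distance · Heterogeneous data · Multiple rounds · Nonregular regression

## 1 Introduction

Large datasets are often gathered at many sites and kept on separate machines. The divide-and-conquer method fits a model on each machine and averages the results. For quantile regression this works only when the number of machines is limited (Volgushev et al. 2019), and Chen et al. (2019) removed the limit by refining an estimator over several rounds. Composite quantile regression (CQR; Zou and Yuan 2008) gains efficiency by combining quantile levels, and suitable weights gain more (Jiang et al. 2012). Di and Wang (2022) joined these ideas in multi-round smoothed CQR and weighted CQR estimators. Their aim was a robust, efficient and computable method for data collected at different places and times.

Three issues stand between the available theory and this aim. Firstly, the theory takes all machines to sample from one distribution, although the scale and shape of the noise may change from site to site. Secondly, it needs moment and eigenvalue conditions on the covariates, and one machine large enough to supply a consistent initial estimator. Thirdly, its benchmark is the pooled CQR estimator, which can itself be far from optimal. For the exponential and $\chi^2(2)$ errors simulated by Di and Wang (2022), fixed quantile levels give the rate $N^{-1/2}$, whereas $N^{-1}$ is attainable (Smith 1994).

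The third issue has been studied for a single error law. Bickel (1982) and Feng et al. (2024) treat root-$N$ adaptation. Yi and Neykov (2024) treat uniform errors, and Kao et al. (2024) and Compton and Valiant (2025) adapt to faster rates in location problems. The closest results are of two kinds. The $\rho$-estimators of Baraud et al. (2017) and Baraud and Birgé (2018) attain nearly optimal Hellinger risk without conditions on the design, but they solve a nonconvex minimax problem for which we know of no polynomial-time algorithm. Compton and Schramm (2026) attain the rate for a known error law in polynomial time, up to a factor $\log^4(N/\delta)$ in sample size. They require well-conditioned sub-Gaussian covariates and one symmetric log-concave error law.

We address the three issues together, assuming that on each machine the errors are independent of the covariates and satisfy the condition of Csörgő and Révész (1978). Our contributions are as follows.

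1. We propose a randomized multi-round CQR estimator that solves one linear program per round. It needs no assumption on the covariate distributions and no initial estimator. Each machine needs a number of observations of order $\log^3(N\kappa/\delta)$, which may be far smaller than $p$.

2. We bound its Hellinger loss, up to logarithmic factors, by $p+m$ in general and by $p+\sqrt{pm}$ for log-concave errors. Under an additional tail condition the bound is $p$, however many different error laws there are. To our knowledge, a polynomial-time guarantee of this kind for arbitrary covariates is new even when $m=1$.

3. We prove lower bounds for Gaussian covariates. The term $p$ is optimal up to logarithms for every admissible collection of error laws, even when these are known. The term $\sqrt{pm}$ is a real cost of heterogeneity.

Several ingredients have precedents. The determinant argument for removing high-leverage points is due to Dunagan and Vempala (2004). Pensia et al. (2020) and Diakonikolas et al. (2021) preprocess covariates before a robust convex fit, and d'Orsi et al. (2021) analyse such fits for well-spread designs. Our block loss is a rank dispersion in the sense of Jaeckel (1972). The use of tail probabilities to capture Hellinger distance follows Compton and Valiant (2025) and Compton and Schramm (2026). The main additional steps are a curvature bound that holds jointly over all machines and extreme levels, and a weight update that remains safe however poor the current estimate is.

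Section 2 presents the estimator and its upper bounds, Sect. 3 gives the lower bounds, and Sect. 4 discusses limitations. All proofs are in the Supplementary Material at the end.

## 2 Multi-round trimmed CQR estimation

### 2.1 Model and loss

Machine $j=1,\dots,m$ holds $n_j$ independent observations from
$$
y=x^T\beta+\epsilon,\qquad x\sim P_j,\quad \epsilon\sim F_j,\quad \epsilon\text{ independent of }x .
$$
The machines are independent, $\beta\in\mathbb R^p$ and $N=\sum_j n_j$. All $P_j$ and $F_j$ are unknown. The errors are not centred, so each machine has its own intercept.

Let $f_j$ be the density of $F_j$. For independent $x,x'\sim P_j$, put $D_j(\theta)=(x-x')^T\theta$. We measure an estimation error $\theta$ by
$$
\mathcal H(\theta)=\sum_{j=1}^m n_j\,E\,H_j^2\{D_j(\theta)\},\qquad 
H_j^2(v)=\frac12\int\Big\{\sqrt{f_j(t)}-\sqrt{f_j(t-v)}\Big\}^2dt ,
$$
where $\theta$ is held fixed in the expectation. The $j$-th expectation lies between $\inf_bEH_j^2(x^T\theta-b)$ and four times this quantity. Thus $\mathcal H$ is, within a constant factor, the total squared Hellinger loss after the intercepts are removed. It takes values in $[0,N]$.

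Let $Q_j$ be the quantile function of $F_j$, and define the local scale
$$
s_j(u)=u(1-u)Q_j'(u),\qquad 0<u<1 .
$$
Its values at the dyadic levels are $s_{jk+}=s_j(2^{-k})$ and $s_{jk-}=s_j(1-2^{-k})$. The estimator tries to give each level the weight $1/s_{jk\pm}$.

### 2.2 The proposed estimator

The only tuning parameter is an integer $L$. Let $\nu_j$ be the largest power of two not exceeding $n_j/L^2$, and let $K_j$ be the largest integer with $\nu_j2^{-K_j}\ge L$. Then
$$
L^3\le n_j2^{-K_j}<4L^3. \tag{1}
$$
Machine $j$ sets aside $L^2$ disjoint batches of size $\nu_j$ and uses each at most once.

A *cell* is a triple $(j,k,\sigma)$ with $2\le k\le K_j$ and $\sigma\in\{+,-\}$. Each cell carries a working scale $\hat s_{jk\sigma}>0$. Let $\rho_\tau(u)=u(\tau-I\{u<0\})$. One round has four steps.

**S1.** For each cell, cut an unused batch into consecutive blocks $A_a$ of $2^{k+1}$ observations. Block $a$ inherits $k_a$, $\sigma_a$ and $\hat s_a$ from its cell.

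**S2.** For subsets $S_a\subseteq A_a$ with covariate means $\bar x_{S_a}$, put
$$
z_{ai}=\frac{\sigma_a(x_i-\bar x_{S_a})}{\hat s_a},\qquad 
W=\sum_a2^{-k_a}\sum_{i\in S_a}z_{ai}z_{ai}^T,\qquad M=W+8^{-L}G,
$$
where $G$ is the value of $W$ when all $S_a=A_a$. Inverses and determinants are taken on the range of $G$.

Start from $S_a=A_a$. A *pass* deletes every $i$ with $z_{ai}^TM^{-1}z_{ai}>L^{-3}$, empties every $S_a$ left with fewer than $2^{k_a}$ elements, and recomputes the $z_{ai}$ and $M$. Stop after the first pass in which $\det M$ keeps at least half of its value.

**S3.** Independently for each nonempty $S_a$, draw $l_a$ uniformly from $\{1,\dots,k_a\}$ and then a uniformly random subset $B_a\subseteq S_a$ of size $2^{l_a}$. Put $\tau_a=2^{-l_a}$ if $\sigma_a=+$, and $\tau_a=1-2^{-l_a}$ otherwise. For empty $S_a$ put $B_a=\emptyset$. Let $\hat\beta$ be the slope part of a minimizer, over $\beta'$ and all $b_a,b_a'$, of
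$$
\sum_a\frac1{\hat s_a}\Big\{\sum_{i\in B_a}\rho_{\tau_a}(y_i-b_a-x_i^T\beta')+2^{-L}\sum_{i\in A_a}|y_i-b_a'-x_i^T\beta'|\Big\}. \tag{2}
$$

**S4.** On one more unused batch of machine $j$, order the signed residuals $\sigma(y_i-x_i^T\hat\beta)$ as $r_{(1)}\le\dots\le r_{(\nu_j)}$, and compute the gaps
$$
\hat g_{jk\sigma}=r_{(\nu_j2^{-k+1})}-r_{(\nu_j2^{-k})}.
$$

**Algorithm 1** Multi-round trimmed CQR estimation.

> **Input:** the data on the $m$ machines and the integer $L$. **Output:** $\hat\beta^{(L)}$.
>
> 1. Set all working scales $\hat s^{(1)}_{jk\sigma}=1$.
> 2. **for** $t=1,\dots,L$ **do**
> 3. Run S1–S4 with the scales $\hat s^{(t)}$, obtaining $\hat\beta^{(t)}$ and $\hat g^{(t)}$.
> 4. Set $\hat s^{(t+1)}_{jk\sigma}=\min_{t'\le t}\hat g^{(t')}_{jk\sigma}$ for every cell.
> 5. **end for**

Problem (2) is a weighted CQR with block-specific intercepts, and hence a linear program. Since $8^{-L}G\preceq M\preceq(1+8^{-L})G$, step S2 makes $O(pL)$ passes. The algorithm therefore runs in polynomial time. The matrices in S2, and the values and subgradients of (2) after the intercepts are minimized out, are sums of local quantities.

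### 2.3 Nonasymptotic theories

Fix $\delta\in(0,1)$ and put $q=3\log(N/\delta)$. We use the following conditions.

**(C1)** Each $Q_j$ is continuously differentiable with $Q_j'>0$. For some $\gamma\ge1$ and all $j,u,u'$,
$$
|\log s_j(u)-\log s_j(u')|\le\gamma\,|\operatorname{logit}u-\operatorname{logit}u'| .
$$

**(C2)** $\max_js_j(1/2)\le\kappa\min_js_j(1/2)$.

**(C3)** $L\ge C_0\log(N\kappa/\delta)$ and $\min_jn_j\ge8L^3$, where $C_0$ is a sufficiently large constant depending only on $\gamma$.

The derivative of $\log s$ with respect to $\operatorname{logit}u$ is $1-2u-u(1-u)(f'/f^2)(Q(u))$. Hence (C1) is the Csörgő–Révész condition that $F(1-F)|f'|/f^2$ be bounded. Every log-concave law satisfies it with $\gamma=1$, because $f\circ Q$ is then concave and the derivative lies in $[-u,1-u]$. It also holds for the Student, Cauchy, Pareto, log-normal, gamma, beta and Weibull laws, with $\gamma$ depending only on the shape parameters.

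Condition (C2) enters only through $\log\kappa$. Condition (C3) does not involve $p$, and it ensures $2K_j\le L$, so that there are enough batches. Nothing is assumed about the $P_j$, which may be singular and need have no moments.

Below, $c$ and $C$ denote positive constants depending only on $\gamma$, unless stated otherwise. Put $\phi(v)=\min(1,v^2)$ and
$$
\Psi_j(\theta;\hat s)=\sum_{k=2}^{K_j}\sum_{\sigma}2^{-k}E\,\phi\{D_j(\theta)/\hat s_{jk\sigma}\},\qquad 
s^*_{jk\sigma}=\min_{1\le l\le k}s_{jl\sigma}.
$$
The first proposition concerns the weight update, and the second concerns a single fit.

**Proposition 1** *Under (C1)–(C3), there are constants $c_1\in(0,1]$, $\Lambda\ge1$ and $\eta>0$, depending only on $\gamma$, with the following property. Fix $\theta$ and positive scales $\hat s$, write $\Psi_j=\Psi_j(\theta;\hat s)$, and run S4 at $\beta+\theta$. With probability at least $1-Ne^{-q}$, the following hold for all $j$ and $\sigma$.*

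*(a) $\hat g_{jk\sigma}\ge c_1s^*_{jk\sigma}$ for $2\le k\le K_j$.*

*(b) If $\Psi_j\le\eta$, then $\hat g_{j2\sigma}\le\max(\Lambda s_{j2\sigma},\hat s_{j2\sigma}/2)$.*

*(c) If $2\le k<K_j$, $\hat s_{jl\pm}\le\Lambda s_{jl\pm}$ for $2\le l\le k$, and $\Psi_j\le\eta2^{-k}$, then $\hat g_{j,k+1,\sigma}\le\Lambda s_{j,k+1,\sigma}$.*

**Proposition 2** *Under (C1)–(C3), fix scales with $\hat s_{jk\sigma}\ge c_1s^*_{jk\sigma}$ in every cell, and run S1–S3. With probability at least $1-4Ne^{-q}$, every minimizer of (2) satisfies*
$$
\sum_{j=1}^mn_j\Psi_j(\hat\beta-\beta;\hat s)\le CpL^6 .
$$

**Remark 1** Part (a) of Proposition 1 needs no accuracy from the current estimate, so a poor fit on one machine cannot invalidate Proposition 2 in later rounds. Parts (b) and (c) say that a machine either improves its scales or contributes substantially to the loss, whose total is bounded by Proposition 2.

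Combining the propositions gives a bound in terms of the true scales $s=(s_{jk\sigma})$.

**Theorem 1** *Under (C1)–(C3), for every $m$, every $\beta$ and all $P_1,\dots,P_m$, with probability at least $1-\delta$,*
$$
\sum_{j=1}^mn_j\Psi_j(\hat\beta^{(L)}-\beta;s)\le CpL^6. \tag{3}
$$

The sum defining $\Psi_j(\theta;s)$ would dominate $EH_j^2\{D_j(\theta)\}$, up to a constant, if it ran over all $k\ge2$. The omitted levels depend on how sharply the error laws end.

**(C4)** For some $\alpha,c_0>0$, all $j$ and all $0<u\le u'\le1/2$,
$$
s_j(u)\ge c_0(u/u')^{1/\alpha}s_j(u'),\qquad s_j(1-u)\ge c_0(u/u')^{1/\alpha}s_j(1-u').
$$

Condition (C1) implies (C4) with $\alpha=1/\gamma$ and $c_0=2^{-\gamma}$. The normal, logistic, Laplace, Student and log-normal laws satisfy (C4) with some $\alpha>2$. A gamma law satisfies it with $\alpha$ equal to its shape parameter.

**Theorem 2** *Under (C1)–(C4), for every $m$, every $\beta$ and all $P_1,\dots,P_m$, with probability at least $1-\delta$,*
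$$
\mathcal H(\hat\beta^{(L)}-\beta)\le CL^6\times
\begin{cases}
p,&\alpha>2,\\
p+p^{\alpha/2}m^{1-\alpha/2},&0<\alpha<2,
\end{cases}
$$
*where $C$ depends only on $\gamma$, $\alpha$ and $c_0$. In particular, under (C1)–(C3) alone the loss is at most $C(p+m)L^6$. If all $F_j$ are log-concave, it is at most $C(p+\sqrt{pm})L^6$, with $C$ and $C_0$ absolute.*

**Remark 2** For a sample with a single error law, take $m=\kappa=1$ and $L=\lceil C_0\log(N/\delta)\rceil$. Under (C1), and if $N\ge 8L^3$, the loss is then at most $Cp\log^6(N/\delta)$ for every covariate distribution. Compared with the polynomial-time result of Compton and Schramm (2026), this removes symmetry, log-concavity and all covariate conditions, at the price of two more logarithmic factors.

## 3 Lower bounds

We next show that neither $p$ nor $\sqrt{pm}$ is an artefact of the method.

**Theorem 3** *Let $P_j=N(0,I_p)$ for all $j$, and let $p\le N$.*

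*(a) Let $F_1,\dots,F_m$ satisfy (C1) and (C2). Every estimator $\tilde\beta$, even one that knows these laws, satisfies*
$$
\sup_\beta P\Big\{\mathcal H(\tilde\beta-\beta)\ge\frac{c\,p}{\log^2(2N\kappa)}\Big\}\ge\frac12 .
$$

*(b) Let $n_j=n$ for all $j$, and let $F_j$ be the standard exponential law shifted by an unknown $a_j$. There is an absolute constant $c>0$ such that every estimator satisfies*
$$
\sup_{\beta,a_1,\dots,a_m}P\big\{\mathcal H(\tilde\beta-\beta)\ge c\,(p+\sqrt{pm})\big\}\ge\frac12 .
$$

**Remark 3** For equal machine sizes satisfying (C3) and $p\le N$, Theorems 2 and 3 identify $p+\sqrt{pm}$ as the minimax rate, up to logarithms, over arbitrary covariate distributions and log-concave laws satisfying (C2). In the setting of part (b), $\mathcal H(\theta)$ is of order $N\min(1,\|\theta\|_2)$. So, once the upper bound is below a small multiple of $N$, the optimal Euclidean error is $(p+\sqrt{pm})/N$ up to logarithms. Heterogeneity costs only logarithms up to $m=p$ machines, and a factor $\sqrt{m/p}$ beyond that.

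## 4 Discussion

We have shown that a multi-round weighted CQR estimator can adapt to a different error law on every machine, in polynomial time and without conditions on the covariates. Several limitations remain. Firstly, the errors must be independent of the covariates within each machine, whereas Di and Wang (2022) allow a covariate-dependent error density. We also do not prove the robustness to misspecification that $\rho$-estimators have. Secondly, the results concern rates and give no limiting distribution. The logarithmic factors are not optimized, and we have not studied numerical performance. Thirdly, a round contains many exchanges of local sums, and we do not claim that the communication is minimal.

## Supplementary Material

We repeatedly use three facts.

- The difference $Q(u')-Q(u)$ is the integral of $s$ with respect to $\operatorname{logit}u$.
- Under (C1), $s$ changes by a bounded factor over a bounded logit distance.
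- For $a\ge1$, $\phi(av)\le a^2\phi(v)$.

Condition (C1) is preserved when the errors change sign. The constant $C_0$ is chosen last, so that $L/q$ is as large as required.

### S.1 Two lemmas

Write $I(\cdot\,;\cdot)$ for mutual information. We use the inequality of Efroimovich (1979); see also Aras et al. (2019). Let $V\sim N(0,\lambda I_d)$, and suppose that the square root of the conditional density of $Y$ is locally Lipschitz in $V$, with Fisher information of trace at most $T$. Then
$$
I(V;Y)\le\frac d2\log\Big(1+\frac{\lambda T}{d}\Big)\le\frac{\lambda T}2. \tag{4}
$$

**Lemma 1** *Let $\epsilon\sim F$ satisfy (C1), and put $\bar u=\min(u,1-u)$.*

*(a) For all $v$,*
$$
c\sup_u\bar u\,\phi\{v/s(u)\}\le H^2(v)\le C\int_0^1\phi\{v/s(u)\}\,du .
$$

*(b) If $V\sim N(0,\lambda)$ is independent of $\epsilon$, then $I(V;V+\epsilon)\le C\int_0^1\log\{1+\lambda/s(u)^2\}\,du$.*

*(c) For a sample of size $b\ge2$ from $F$ and all $t>0$, $P\{\epsilon_{(2)}-\epsilon_{(1)}\le t\,s(1/b)\}\ge c\min(t,1)$.*

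*Proof.* Put $t(x)=\operatorname{logit}F(x)$. Write $f=\sum_{l\in\mathbb Z}\pi_lg_l$, where the densities $g_l$ are defined by
$$
\pi_lg_l(x)=f(x)\cos^2\{\pi(t(x)-l)/2\}\,I\{|t(x)-l|\le1\}.
$$
Both $\pi_l$ and $P(|t(\epsilon)-l|\le1)$ are of order $e^{-|l|}$. With $u=F(x)$, we have $f(x)=u(1-u)/s(u)$ and $dt/dx=1/s(u)$. Thus $\log f$ is $(1+\gamma)$-Lipschitz in $t$.

Let $s_{(l)}$ be the value of $s$ at $\operatorname{logit}u=l$. It follows that $\sqrt{\pi_lg_l}$ is Lipschitz on $\mathbb R$, with derivative bounded by $C\sqrt f/s_{(l)}$ on its support. Hence $g_l$ has Fisher information $T_l\le C/s_{(l)}^2$.

The squared Hellinger distance between $g_l$ and its shift by $v$ is at most $\min(1,v^2T_l/8)$. Joint convexity gives $H^2(v)\le C\sum_l\pi_l\phi(v/s_{(l)})$, which proves the upper bound in (a).

The mixture label is independent of $V$, so conditioning on it can only increase the information. By (4), $I(V;V+\epsilon)\le\frac12\sum_l\pi_l\log(1+\lambda T_l)$, which proves (b).

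For the lower bound in (a), take $u\le1/2$ by symmetry. Since $Q'\le Cs(u)/u$ on $[u,3u/2]$,
$$
F(Q(u)+|v|)-u\ge c\,u\min\{1,|v|/s(u)\}.
$$
Now use $2H^2(v)\ge\{\sqrt{F(Q(u)+|v|)}-\sqrt u\}^2$.

For (c), the two smallest of $b$ uniform variables have joint density $b(b-1)(1-u_2)^{b-2}\ge b^2/4$ on the region $1/(4b)\le u_1<u_2\le1/(2b)$. There, $Q(u_2)-Q(u_1)\le Cb\,s(1/b)(u_2-u_1)$. Integrate over the part where $u_2-u_1\le t/(Cb)$. $\square$

By part (a) and (C1),
$$
H_j^2(v)\le C\sum_{k\ge2}\sum_\sigma2^{-k}\phi(v/s_{jk\sigma}). \tag{5}
$$

The next lemma is a standard symmetrization bound, proved here because the summands are not identically distributed.

**Lemma 2** *Let $d_1,\dots,d_n$, with $n\le N/2$, be independent random vectors in $\mathbb R^p$. Let $w_i\in[0,1]$ be fixed, and put $\phi_i(\theta)=w_i\phi(d_i^T\theta)$. With probability at least $1-e^{-q}$, for all $\theta$,*
$$
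\sum_iE\phi_i(\theta)\le3\sum_i\phi_i(\theta)+Cpq .
$$

*Proof.* Let $\phi_i'$ come from an independent copy of the sample, and let $\chi_i$ be independent random signs. By Jensen's inequality and exchangeability,
$$
E\sup_\theta e^{\frac14\sum_i(E\phi_i-3\phi_i)}
\le E\sup_\theta e^{\frac14\sum_i\{2\chi_i(\phi_i'-\phi_i)-\phi_i-\phi_i'\}} .
$$
For fixed samples and fixed $\theta$, the expectation of the last exponential over the signs is at most
$$
\exp\sum_i\big\{(\phi_i'-\phi_i)^2/8-(\phi_i+\phi_i')/4\big\}\le1 .
$$
Consider the inequalities $d^T\theta\le r/N$, for $d$ in either sample and integers $|r|\le N$. There are at most $N(2N+1)$ of them, so they cut $\mathbb R^p$ into at most $(2N)^{2p}$ pieces. On each piece every $\phi_i$ and $\phi_i'$ varies by at most $2/N$, and the exponent varies by at most $1$. The expected supremum is therefore at most $e(2N)^{2p}$. Markov's inequality completes the proof. $\square$

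### S.2 Proof of Proposition 1

Fix $j$ and $\sigma$, and let $F$, $Q$ and $s(\cdot)$ refer to $\sigma\epsilon$. Put $V=-\sigma x^T\theta$. The signed residuals have the continuous distribution function $\Gamma(t)=EF(t-V)$. Since $\nu_j2^{-K_j}\ge L$, the Chernoff bound shows that
$$
0.9\tau\le\Gamma(r_{(\nu_j\tau)})\le1.1\tau,\qquad \tau=2^{-1},\dots,2^{-K_j}, \tag{6}
$$
fails with probability at most $2e^{-cL}\le e^{-q}$ for each $\tau$. There are at most $N$ triples $(j,\sigma,\tau)$. We work on the event that (6) holds for all of them.

*(a)* Let $\tau=2^{-k}$, $a=r_{(\nu_j\tau)}$ and $g=\hat g_{jk\sigma}$. By (6), $\Gamma(a+g)-1.5\,\Gamma(a)\ge0.15\tau$. Because $\Gamma$ is an average of translates of $F$, some $t$ satisfies
$$
u:=F(t+g)\ge1.5F(t)+0.15\tau .
$$
Consequently $g\ge Q(0.9u)-Q(2u/3)\ge c\,s(2u/3)$. The point $2u/3\in[0.1\tau,2/3]$ lies within a bounded logit distance of $2^{-l}$ for some $1\le l\le k$. Hence $g\ge c_1s^*_{jk\sigma}$.

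*(b)* Write $\hat s=\hat s_{j2\sigma}$. The difference of two independent copies of $V$ has the law of $D_j(\theta)$, so some number $b$ satisfies $E\phi\{(V-b)/\hat s\}\le4\eta$. For small $\eta$ this gives $P(|V-b|>\hat s/8)\le256\eta\le0.01$. Therefore
$$
F(t-\hat s/8)-0.01\le\Gamma(t+b)\le F(t+\hat s/8)+0.01
$$
for all $t$. By (6),
$$
\hat g_{j2\sigma}\le Q(0.56)-Q(0.21)+\hat s/4\le\max(\Lambda s_{j2\sigma},\hat s/2)
$$
if $\Lambda$ is large enough. We now fix $\Lambda$, so large that also $Q(3\tau)-Q(\tau/2)\le\Lambda s(\tau)$ for all $\tau\le1/8$.

*(c)* The hypotheses give
$$
\sum_{l=2}^k\sum_{\pm}2^{-l}E\phi\{D_j(\theta)/s_{jl\pm}\}\le\Lambda^2\eta2^{-k}.
$$
In particular, $E\phi\{D_j(\theta)/s_{jk\pm}\}\le\Lambda^2\eta$. By (5) and (C1),
$$
EH_j^2\{D_j(\theta)\}\le C2^{-k}\Big\{\Lambda^2\eta+\sum_{l\ge1}2^{-l}\min(1,4^{\gamma(l+1)}\Lambda^2\eta)\Big\}.
$$
The expression in braces tends to zero with $\eta$. Put $\tau=2^{-k-1}$, and choose $\eta$ so that the bound is at most $\tau/200$.

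Then some $b$ satisfies $EH_j^2(V-b)\le\tau/200$. By convexity, the squared Hellinger distance between $\Gamma(\cdot+b)$ and $F$ obeys the same bound. Hence $|\sqrt{\Gamma(t+b)}-\sqrt{F(t)}|\le0.1\sqrt\tau$ for all $t$. Together with (6), this yields
$$
\hat g_{j,k+1,\sigma}\le Q(3\tau)-Q(\tau/2)\le\Lambda s_{j,k+1,\sigma}. \qquad\square
$$

### S.3 Proof of Proposition 2

Since $\Psi_j\le1$, we may assume $p\le N$. Put $R=pL^3$, so that $R\le2^L$, and write $\|u\|_G^2=u^TGu$, and similarly for other matrices. In Steps 1–4 we condition on the covariates. After the intercepts are minimized out, (2) depends on the slope only through its projection on the range of $G$, and we work in that space.

*Step 1: few observations are trimmed.* Suppose that a pass changes $M$ into $M'$. Recentring and emptying can only decrease a scatter matrix. So $M-M'\succeq\sum2^{-k_a}z_{ai}z_{ai}^T$, where the sum runs over the observations deleted for high leverage. Hence
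$$
\log\det M-\log\det M'\ge\operatorname{tr}\{M^{-1}(M-M')\}\ge L^{-3}\sum2^{-k_a}.
$$
The total decrease of $\log\det M$ is at most $p\log(1+8^L)\le3pL$. Emptying a block removes fewer observations than have already been deleted from it. At termination, therefore,
$$
\sum_a2^{-k_a}|A_a\setminus S_a|\le6pL^4. \tag{7}
$$
In the last pass, $M'\preceq M$ and $\det M'\ge\det M/2$, so $M'\succeq M/2$. Recentring at most doubles the largest norm of a retained $z_{ai}$. From now on, $M$ and $z_{ai}$ denote the final values, and
$$
z_{ai}^TM^{-1}z_{ai}\le8L^{-3}. \tag{8}
$$

*Step 2: a lower bound for the objective.* Let $\Delta(\theta)$ be the value of (2) at $\beta+\theta$ minus its value at $\beta$, with the intercepts minimized out in both. It is convex and $\Delta(0)=0$. Let $h(v)=\int_0^{|v|}\min(t,1)\,dt$ and
$$
\Phi(\theta)=2^{-L}\|\theta\|_G+\sum_a2^{-k_a}\sum_{i\in S_a}h(z_{ai}^T\theta).
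$$

Consider a nonempty block. Since $|B_a|=2^{l_a}$, the quantity $\min_b\sum_{i\in B_a}\rho_{\tau_a}(r_i-b)$ equals the mean of the $\sigma_ar_i$ over $B_a$ minus their minimum. Let $i_1$ and $i_2$ index the smallest and second smallest values of $\sigma_a\epsilon_i$ in $B_a$. Let $\bar z_a$ be the mean of the $z_{ai}$ over $B_a$, and put
$$
\xi_a=z_{ai_1}-\bar z_a,\qquad \zeta_a=z_{ai_2}-z_{ai_1},\qquad g_a=\sigma_a(\epsilon_{i_2}-\epsilon_{i_1})/\hat s_a .
$$
The check-loss term of this block contributes to $\Delta(\theta)$ the amount
$$
\max_{i\in B_a}\big\{z_{ai}^T\theta-\sigma_a(\epsilon_i-\epsilon_{i_1})/\hat s_a\big\}-\bar z_a^T\theta
\;\ge\;\xi_a^T\theta+(\zeta_a^T\theta-g_a)_+ .
$$

The triples $(\xi_a,\zeta_a,g_a)$ are independent across blocks. Ranks are independent of order statistics, so $(i_1,i_2)$ is a uniform ordered pair of distinct elements of $S_a$, independent of $g_a$. Thus $\zeta_a$ is symmetric. Also $E\xi_a=0$, because $\bar z_a=E(z_{ai_1}\mid B_a)$.

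With probability at least $1/k_a\ge1/q$, the index $l_a$ attains the minimum that defines $s^*$. Lemma 1(c) and the hypothesis on $\hat s$ then give $P(g_a\le t)\ge(c/q)\min(t,1)$. Therefore
$$
E(\zeta_a^T\theta-g_a)_+\ge\frac c{2q}Eh(\zeta_a^T\theta)\ge\frac c{2q}Eh(z_{ai_1}^T\theta)\ge\frac c{4q}2^{-k_a}\sum_{i\in S_a}h(z_{ai}^T\theta).
$$
The middle inequality is Jensen's, since $E(\zeta_a\mid i_1)=-z_{ai_1}|S_a|/(|S_a|-1)$.

The absolute-value terms of (2) equal $2^{-L}\mathcal P(\beta')$, where
$$
\mathcal P(\beta')=\sum_a\hat s_a^{-1}\min_b\sum_{i\in A_a}|y_i-b-x_i^T\beta'| .
$$
The triangle inequality and $\|\cdot\|_1\ge\|\cdot\|_2$ give $\mathcal P(\beta+\theta)-\mathcal P(\beta)\ge\|\theta\|_G-2\mathcal P(\beta)$.

With probability at least $1-2Ne^{-q}$, all errors satisfy $|\operatorname{logit}F_j(\epsilon_i)|\le q$, and hence $|\epsilon_i-Q_j(1/2)|\le qe^{\gamma q}s_j(1/2)$. Moreover $\hat s_{jk\sigma}\ge c_1N^{-\gamma}s_j(1/2)$. On this event, $\mathcal P(\beta)\le c_1^{-1}qN^{1+\gamma}e^{\gamma q}\le2^L$, and so
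$$
\Delta(\theta)\ge(c/q)\Phi(\theta)+Z(\theta)-2\qquad\text{for all }\theta, \tag{9}
$$
where
$$
Z(\theta)=\sum_a\big\{\xi_a^T\theta+(\zeta_a^T\theta-g_a)_+-E(\zeta_a^T\theta-g_a)_+\big\}.
$$

*Step 3: the fluctuation term.* For a vector $w$, put $[w]=\sup_{\Phi(\theta)\le R}|w^T\theta|$. With $u=M^{-1}w$,
$$
w^T\theta=8^{-L}u^TG\theta+\sum_a2^{-k_a}\sum_{i\in S_a}(z_{ai}^Tu)(z_{ai}^T\theta).
$$
Suppose that $\Phi(\theta)\le R$. We bound three parts in absolute value.

- The first term is at most $2^{-L/2}R\|u\|_M\le\sqrt R\,\|u\|_M$.
- The terms with $|z_{ai}^T\theta|\le1$ total at most $\sqrt{2R}\,\|u\|_M$, by the Cauchy–Schwarz inequality.
- The other terms total at most $2R\max|z_{ai}^Tu|$, because $|v|\le2h(v)$ for $|v|\ge1$.

Hence
$$
[w]\le3\sqrt R\,\|w\|_{M^{-1}}+2R\max_{a,i}|z_{ai}^TM^{-1}w|. \tag{10}
$$

Let $\|\cdot\|_{L^q}$ be the $q$-th moment norm, and let $\chi_a$ be independent random signs. The maps $v\mapsto(v-g_a)_+$ are 1-Lipschitz and vanish at zero. Symmetrization and the contraction principle (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) each cost a factor two, and give
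$$
\Big\|\sup_{\Phi(\theta)\le R}|Z(\theta)|\Big\|_{L^q}\le\Big\|\Big[\sum_a\xi_a\Big]\Big\|_{L^q}+4\Big\|\Big[\sum_a\chi_a\zeta_a\Big]\Big\|_{L^q}.
$$

Let $w$ be either sum. Its terms are independent and centred, with total covariance at most $4M$. By (8), each has $M^{-1}$-norm at most $6L^{-3/2}$. Bernstein's inequality gives, for every fixed $u$,
$$
\|u^Tw\|_{L^q}\le C(\sqrt q+qL^{-3/2})\|u\|_M\le C\sqrt q\,\|u\|_M .
$$
Applying this to an $M$-orthonormal basis bounds the $L^q$ norm of $\|w\|_{M^{-1}}$ by $C\sqrt{pq}$. Applying it to the at most $N$ vectors $M^{-1}z_{ai}$, and using $N^{1/q}\le e$, bounds the $L^q$ norm of the maximum in (10) by $C\sqrt{q/L^3}$. By Markov's inequality, with probability at least $1-e^{-q}$,
$$
\sup_{\Phi(\theta)\le R}|Z(\theta)|\le C\big(\sqrt{Rpq}+R\sqrt{q/L^3}\big)=2CR\sqrt{q/L^3}. \tag{11}
$$

*Step 4: localization.* By (9) and (11), whenever $\Phi(\theta)=R$,
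$$
\Delta(\theta)\ge(R/q)\{c-C(q/L)^{3/2}\}-2>0,
$$
provided that $C_0$ is large. For a minimizer $\hat\theta=\hat\beta-\beta$, convexity gives $\Delta\le0$ on the segment from $0$ to $\hat\theta$. This segment cannot meet $\{\Phi=R\}$, so $\Phi(\hat\theta)<R$.

*Step 5: the population loss.* Split each original block $A_a$ into consecutive pairs $(i,i')$. By (7) and the inequality $\phi(v-v')\le4h(v)+4h(v')$,
$$
\sum_a2^{-k_a}\sum_{(i,i')}\phi\{(x_i-x_{i'})^T\hat\theta/\hat s_a\}\le6pL^4+4R .
$$
We now remove the conditioning on the covariates. The pairs are independent, and each cell of machine $j$ contains $\nu_j/2$ of them. Lemma 2 gives $\sum_j\nu_j\Psi_j(\hat\theta;\hat s)\le CpL^4$, except with probability $e^{-q}$. Since $n_j\le2L^2\nu_j$, the proposition follows. $\square$

### S.4 Proof of Theorem 1

Multiplying all working scales by one number changes neither S2 nor the minimizers of (2). In the analysis we may therefore take all the first-round scales to be $\bar s=\max_js_j(1/2)$, which satisfies the hypothesis of Proposition 2.

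Every fit and every update uses fresh batches, so both propositions apply conditionally on the past. Proposition 1(a) supplies the hypothesis of Proposition 2 in the following round. Thus the conclusions of both propositions hold in all rounds, except with probability $5LNe^{-q}\le\delta$. On this event, with $\Psi_j^t=\Psi_j(\hat\beta^{(t)}-\beta;\hat s^{(t)})$,
$$
\sum_jn_j\Psi_j^t\le CpL^6,\qquad t=1,\dots,L. \tag{12}
$$

For $t\ge2$, let $d_j(t)$ be the largest $k\in\{1,\dots,K_j\}$ such that $\hat s^{(t)}_{jl\pm}\le\Lambda s_{jl\pm}$ for all $2\le l\le k$. It is nondecreasing in $t$. Put $d_j=d_j(L)$. We claim that
$$
\eta2^{-d_j}\le\Psi_j^1+\frac2L\sum_{t=1}^L\Psi_j^t\qquad\text{whenever }d_j<K_j. \tag{13}
$$

This is clear if $\Psi_j^1>\eta$. Otherwise, Proposition 1(b), (C1) and (C2) give $\hat s^{(2)}_{j2\pm}\le\max(\Lambda,3^\gamma\kappa)s_{j2\pm}$. Call a round $t\in\{2,\dots,L-1\}$ *good* if $\Psi_j^t\le\eta2^{-d_j}$.

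- In a good round with $d_j(t)=1$, Proposition 1(b) halves each $\hat s_{j2\pm}$ or brings it down to at most $\Lambda s_{j2\pm}$. There are at most $1+\log_2(3^\gamma\kappa)$ such rounds.
- In a good round with $d_j(t)\ge2$, Proposition 1(c) gives $d_j(t+1)>d_j(t)$. There are at most $K_j$ such rounds.

By (C3), at most $L/2-2$ rounds are good. Hence $\Psi_j^t>\eta2^{-d_j}$ in at least $L/2$ rounds, which proves (13).

Finally, splitting the levels at $d_j$ gives
$$
\Psi_j(\hat\beta^{(L)}-\beta;s)\le\Lambda^2\Psi_j^L+2^{1-d_j}I\{d_j<K_j\}.
$$
Multiply by $n_j$, sum over $j$, and apply (12) and (13). $\square$

### S.5 Proof of Theorem 2

Work on the event (3), and put $\theta=\hat\beta^{(L)}-\beta$ and $a_{j\sigma}=E\phi\{D_j(\theta)/s_{jK_j\sigma}\}$. By (1) and (3), $\sum_{j,\sigma}a_{j\sigma}\le CpL^3$. By (5), (1) and (C4),
$$
\mathcal H(\theta)\le CpL^6+CL^3\sum_{j,\sigma}\sum_{l\ge1}2^{-l}\min(1,4^{l/\alpha}a_{j\sigma}).
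$$
If $\alpha>2$, the inner sum is at most $Ca_{j\sigma}$, which proves the first bound.

If $\alpha<2$, splitting the inner sum at $2^l=a_{j\sigma}^{-\alpha/2}$ bounds it by $Ca_{j\sigma}^{\alpha/2}$. Hölder's inequality gives
$$
\sum_{j,\sigma}a_{j\sigma}^{\alpha/2}\le(2m)^{1-\alpha/2}(CpL^3)^{\alpha/2},
$$
which proves the second bound. The last two statements follow by taking $\alpha=1/\gamma$, with $\gamma=1$ in the log-concave case. $\square$

### S.6 Proof of Theorem 3

Give $\beta$ the prior $N(0,t^2I_p/p)$. Every ball of radius $t/100$ has prior mass at most $P(\chi_p^2\le10^{-4}p)\le e^{-4p}$. Fano's inequality in its volume form (see Duchi and Wainwright 2013) bounds $P(\|\tilde\beta-\beta\|_2\le t/100)$ by $\{I(\beta;\text{data})+\log2\}/(4p)$. Hence
$$
I(\beta;\text{data})\le p\quad\Longrightarrow\quad P(\|\tilde\beta-\beta\|_2>t/100)\ge1/2. \tag{14}
$$
For fixed error laws, the observations are independent given $\beta$, so $I(\beta;\text{data})\le\sum_iI(\beta;y_i\mid x_i)$. Apply Lemma 1(b) with $\lambda=t^2\|x_i\|_2^2/p$, and then Jensen's inequality. For some $C_2\ge1$, this gives
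$$
I(\beta;\text{data})\le J(t):=C_2\sum_jn_j\int_0^1\log\{1+t^2/s_j(u)^2\}\,du. \tag{15}
$$

*(a)* Choose $t$ with $J(t)=p$. Restricting the integrals to $[1/4,3/4]$ and using $p\le N$ shows that $t\le C\max_js_j(1/2)$. Hence $t/s_j(u)\le C\kappa\bar u^{-\gamma}$, and
$$
\log\{1+t^2/s_j(u)^2\}\le C\log(\kappa/\bar u)\,\phi\{t/s_j(u)\}.
$$
For a small enough $c$, the region $\bar u\le c(N\kappa)^{-2}$ contributes at most $1/2$ to $J(t)$. On the rest, both $\log(\kappa/\bar u)$ and $\int du/\bar u$ are at most $C\log(2N\kappa)$. Therefore
$$
p/2\le C\log^2(2N\kappa)\sum_jn_j\sup_u\bar u\,\phi\{t/s_j(u)\}.
$$
If $\|\theta\|_2>t/100$, then $|D_j(\theta)|>t/100$ with probability at least $0.4$. By Lemma 1(a), $\mathcal H(\theta)$ is then at least a constant times the last sum. The claim follows from (14).

*(b)* Here $s_j(u)=u$ and $H_j^2(v)=1-e^{-|v|/2}$, so $\mathcal H(\theta)\ge cN\min(1,\|\theta\|_2)$. First take all $a_j=0$. Then (15) gives $J(t)\le CNt$, and (14) with $t=cp/N$ gives the lower bound $cp$.

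Next let $-a_1,\dots,-a_m$ be independent standard exponential variables, independent of $\beta$. The error vector of one machine then has the density
$$
w(e_1,\dots,e_n)=\frac1{n+1}\exp\Big\{-\sum_ie_i+(n+1)\min(0,e_1,\dots,e_n)\Big\},
$$
and $\|\nabla\log w\|_2^2\le2n^2$ almost everywhere. The Fisher information for $\beta$ on this machine, averaged over its Gaussian design, therefore has trace at most $2pn^2$.

The machines are independent given $\beta$, so (4) yields $I(\beta;\text{data})\le mn^2t^2$. Taking $t=\sqrt{pm}/N\le1$ in (14) gives the lower bound $c\sqrt{pm}$. The larger of the two bounds proves the claim. $\square$
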